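# Small Mutual Information Identifies the Sources — Universal Stability of Blind Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind separation by Minimum Mutual Information (MMI) rests on a theorem about exact independence, although neither real sources nor computed outputs are exactly independent. We prove a quantitative version with a universal constant. For any random vector $\boldsymbol S$ with a density and any invertible linear transform $\boldsymbol Y$ of it, the outputs can be matched to the sources so that each is within squared Hellinger distance $K(I(\boldsymbol S)+I(\boldsymbol Y))$ of its scaled and shifted source. No independence, moments, smoothness or non-Gaussianity is assumed, and $K$ does not depend on the dimension.

We also bound the error in the joint law and the total cross-talk. These bounds are dimension-free when all but a bounded number of the sources have a non-Gaussianity index bounded below.

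As a consequence, in Hellinger distance, the blind criterion MMI is globally equivalent to the Maximum Entropy (ME) criterion of an observer who knows the source densities. In Kullback–Leibler divergence this equivalence is false.

## 1 Introduction

Suppose that $n$ sensors record linear mixtures of $n$ unknown signals, and that a de-mixing matrix has been tuned until its outputs are almost independent. One would like to conclude that the outputs are almost the sources. The theory of independent component analysis (ICA) gives this conclusion for exact independence, through the Darmois–Skitovich theorem (Comon 1994).

Yang and Amari (1997) met the approximate problem twice. First, they wrote the ME criterion (Bell and Sejnowski 1995) as the mutual information (MI) of the outputs plus a mismatch between the output marginals and the model densities, and they left open whether ME and MMI are globally equivalent. Even when the model contains the true source densities, this requires knowing whether the MI controls the mismatch. Second, they separated correlated images, and suggested that dependent sources emerge once the MI of the outputs has fallen to about that of the sources.

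We prove that for some permutation $\pi$,

$$\max_i\ \inf_{\lambda\ne0,\,m}H^2\big(Y_i,\ \lambda S_{\pi(i)}+m\big)\le K\big(I(\boldsymbol S)+I(\boldsymbol Y)\big), \tag{1}$$

where $H$ is the Hellinger distance and $K$ is an absolute constant (Theorem 1). Theorem 2 treats the joint law and the signals themselves.

Earlier stability results have different conclusions. One group shows that a variable is nearly Gaussian. Klebanov and Yanushkyavichyus did so at a linear rate for characteristic functions; Mahvari and Kramer (2023) review this work and extend it to vectors. Results in stronger distances concern bosonic states (Girardi et al. 2025) and the entropy power inequality (El Fartass et al. 2026). Another group studies recovery when the sources are nearly Gaussian (Sokol et al. 2014) or violate the model (Schell 2023).

Bounds on the matrix alone do not give (1). They degenerate near Gaussian sources, and a matrix arbitrarily close to the identity can change an irregular law completely. The closest statement known to us is infinitesimal: for fixed regular sources, ignorance of the densities costs no asymptotic efficiency in the cross-talk (Amari and Cardoso 1997; Chen and Bickel 2006). Inequality (1) is global and uniform over all densities.

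Several tools are borrowed. Lemma 1 is Barthe's (1998) transport proof of the Brascamp–Lieb inequality, with its remainder retained. Lemma 3 is related to the local analysis of the rotation test in Girardi et al. (2025), but must hold uniformly as the angle tends to zero. Passing from local to global stability along a flow follows Christ (2017) and Dolbeault et al. (2022); we use the heat flow, as in Carlen et al. (2004). Random partitions and exchange arguments are standard in decoupling (de la Peña and Giné 1999).

Section 2 states the problem. Section 3 compares single outputs with single sources, and Section 4 treats them jointly. ME and MMI are compared in Section 5. Section 6 gives examples and Section 7 concludes. Two longer proofs are in the appendices.

## 2 Problem

Let $\boldsymbol S\in\mathbb R^n$ have a density. Its components may be dependent. The observations and the outputs are

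$$\boldsymbol X=\boldsymbol{AS},\qquad \boldsymbol Y=\boldsymbol{WX}=\boldsymbol{CS},$$

where $\boldsymbol C=(c_{ij})$ is non-singular. Let $p_j$ and $q_i$ be the densities of $S_j$ and $Y_i$. The MI $I(\boldsymbol S)$ is the Kullback–Leibler divergence of the law of $\boldsymbol S$ from $\prod_jp_j$, and $I(\boldsymbol Y)$ is defined likewise.

The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|_2$. A random variable in an argument of $H$ stands for its law. Since $H^2$ is at most the Kullback–Leibler divergence,

$$\varepsilon:=H\Big(\boldsymbol S,\prod_jp_j\Big)+H\Big(\boldsymbol Y,\prod_iq_i\Big)\le\sqrt{I(\boldsymbol S)}+\sqrt{I(\boldsymbol Y)}.$$

We compare variables up to scale and location by the pseudo-metric

$$d(U,V)=\inf_{\lambda\neq0,\,m}H(U,\lambda V+m).$$

The symbol $\mathcal N$ denotes a standard Gaussian variable.

Throughout, $\boldsymbol y=\boldsymbol{Cs}$. Define two densities on $\mathbb R^n$ by

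$$p(\boldsymbol s)=\prod_jp_j(s_j),\qquad q(\boldsymbol s)=|\det\boldsymbol C|\prod_iq_i(y_i).$$

The $s_j$ are independent under $p$, the $y_i$ are independent under $q$, and

$$H(p,q)\le\varepsilon,\qquad\text{that is,}\qquad \int\sqrt{pq}\ge1-\varepsilon^2/2. \tag{2}$$

The lemmas below use no property of $p_j$ and $q_i$ other than (2). We may suppose $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting a positive upper bound tend to zero.

We write $a\lesssim b$ or $a=O(b)$ when $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ when also $b\lesssim a$. "Small" means below a suitable absolute constant. Finally, $a\wedge b=\min(a,b)$.

## 3 Single Outputs vs Single Sources

### 3.1 Some properties of the Hellinger distance

The distance $H$ does not increase when the same, possibly random, map is applied to both laws. It bounds the total variation distance. For $0\le F\le1$,

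$$E_qF\le2E_pF+2H^2(p,q),\qquad E_pF+E_qF\le2\int F\sqrt{pq}+H^2(p,q). \tag{3}$$

The second inequality comes from $p+q=2\sqrt{pq}+(\sqrt p-\sqrt q)^2$. For independent $\xi_i\in[0,1]$,

$$E\Big[\Big(\sum_i\xi_i\Big)\wedge1\Big]\ge1-\prod_i(1-E\xi_i)\ge\frac12\Big[\Big(\sum_iE\xi_i\Big)\wedge1\Big]. \tag{4}$$

Since $1-H^2/2$ is multiplicative for product densities,

$$\frac12\Big[\Big(\sum_iH^2(f_i,g_i)\Big)\wedge1\Big]\le H^2\Big(\prod_if_i,\prod_ig_i\Big)\le\sum_iH^2(f_i,g_i). \tag{5}$$

### 3.2 Relative gains

Write $\boldsymbol C^{-T}=(\tilde c_{ij})$. The *relative gains* (Bristol 1966) are

$$G_{ij}=c_{ij}\tilde c_{ij}.$$

Every row and column of $(G_{ij})$ sums to one. Rescaling sources or outputs does not change the gains.

Let $t_j=\Phi^{-1}\circ F_j$, where $F_j$ and $\Phi$ are the distribution functions of $p_j$ and $\mathcal N$. The logarithm of its slope is

$$\ell_j=\log t_j'=\log p_j+\tfrac12t_j^2+\tfrac12\log2\pi .$$

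Define $\tilde t_i$ and $\tilde\ell_i$ from $q_i$ in the same way. Where a density vanishes, the logarithmic slope is $-\infty$, and any truncated square $(\cdots)^2\wedge1$ containing it is set to 1.

**Lemma 1** *Let $\varepsilon$ be small. After a positive rescaling of the sources and outputs,*

$$\|\boldsymbol C-\boldsymbol C^{-T}\|_F\lesssim\varepsilon. \tag{6}$$

*Moreover, there are constants $k_{ij}$ such that*

$$\xi_{ij}=\big(\tilde\ell_i(y_i)-\ell_j(s_j)-k_{ij}\big)^2\wedge1,\qquad \Xi=\sum_{i,j}|G_{ij}|\,\xi_{ij}$$

*satisfy $E_p[\Xi\wedge1]+E_q[\Xi\wedge1]\lesssim\varepsilon^2$.*

*Proof.* For a non-singular $\boldsymbol M$ with singular values $\sigma_k$, put

$$\Delta(\boldsymbol M)=\frac{\det\frac12(\boldsymbol I+\boldsymbol M^T\boldsymbol M)}{|\det\boldsymbol M|}=\prod_k\frac{\sigma_k+\sigma_k^{-1}}2\ge1 .$$

Then

$$\|\boldsymbol M-\boldsymbol M^{-T}\|_F^2=\sum_k(\sigma_k-\sigma_k^{-1})^2\le4\big(\Delta(\boldsymbol M)^2-1\big). \tag{7}$$

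On $\{pq>0\}$ let $\boldsymbol D=\operatorname{diag}t_j'(s_j)$, $\tilde{\boldsymbol D}=\operatorname{diag}\tilde t_i'(y_i)$ and $\hat{\boldsymbol C}=\tilde{\boldsymbol D}^{1/2}\boldsymbol C\boldsymbol D^{-1/2}$. We claim that

$$\int\sqrt{pq}\;\Delta(\hat{\boldsymbol C})\le\Delta(\boldsymbol C)^{1/2}. \tag{8}$$

By Gaussian smoothing and Fatou's lemma, it suffices to treat positive smooth densities. Put $\boldsymbol z=(t_j(s_j))_j$, $\tilde{\boldsymbol z}=(\tilde t_i(y_i))_i$ and $\Theta=\frac12(\boldsymbol z+\boldsymbol C^T\tilde{\boldsymbol z})$. The Jacobian matrix $\nabla\Theta=\frac12(\boldsymbol D+\boldsymbol C^T\tilde{\boldsymbol D}\boldsymbol C)$ is positive definite, so $\Theta$ is injective. Direct substitution gives

$$\sqrt{pq}\;\Delta(\hat{\boldsymbol C})=(2\pi)^{-n/2}|\det\boldsymbol C|^{-1/2}\,e^{-(|\boldsymbol z|^2+|\tilde{\boldsymbol z}|^2)/4}\det\nabla\Theta .$$

Let $\boldsymbol L=[\boldsymbol I\ \ \boldsymbol C^T]/\sqrt2$ and $\boldsymbol\Sigma=\boldsymbol{LL}^T$. Since $\boldsymbol L^T\boldsymbol\Sigma^{-1}\boldsymbol L$ is an orthogonal projection, $\Theta^T\boldsymbol\Sigma^{-1}\Theta\le(|\boldsymbol z|^2+|\tilde{\boldsymbol z}|^2)/2$. Changing variables to $\Theta$ bounds the integral by $(\det\boldsymbol\Sigma/|\det\boldsymbol C|)^{1/2}$. This is (8).

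Let $\Delta_*$ be the infimum of $\Delta$ over all positive rescalings of the rows and columns of $\boldsymbol C$. The matrix $\hat{\boldsymbol C}$ is such a rescaling, and (8) holds in every choice of units. Hence $(1-\varepsilon^2/2)\Delta_*\le\Delta_*^{1/2}$, and we can choose units with $\Delta(\boldsymbol C)\le1+O(\varepsilon^2)$. Now (7) gives (6).

In these units, (8) gives $\int\sqrt{pq}\,(\Delta(\hat{\boldsymbol C})-1)\lesssim\varepsilon^2$. By (7),

$$\int\sqrt{pq}\;\big(\|\hat{\boldsymbol C}-\hat{\boldsymbol C}^{-T}\|_F^2\wedge1\big)\lesssim\varepsilon^2 .$$

For $G_{ij}\ne0$ take $k_{ij}=\log|\tilde c_{ij}/c_{ij}|$. The square of the $(i,j)$ entry of $\hat{\boldsymbol C}-\hat{\boldsymbol C}^{-T}$ is at least

$$4|G_{ij}|\sinh^2\tfrac12(\tilde\ell_i-\ell_j-k_{ij})\ge|G_{ij}|\,\xi_{ij}.$$

The second inequality in (3) finishes the proof. ∎

A negative gain satisfies $4|G_{ij}|\le(c_{ij}-\tilde c_{ij})^2$. For small $\varepsilon$, the negative gains therefore have total size at most $0.1$, and every row and column of $(|G_{ij}|)$ sums to at most $1.2$.

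Call $(i,j)$ *dominant* if $G_{ij}>2/3$. Each row or column has at most one dominant entry. If it has none, then some subset of its entries has sum in $[1/3,2/3]$. Indeed, either one entry lies in this interval, or we reach it by adding the positive entries one at a time.

### 3.3 Two variables

In this subsection $U,T$ are independent, $Y,V$ are independent, all four have densities, and

$$H\Big(\big(U+T,\ U-\beta(U+T)\big),\ (Y,V)\Big)\le\varepsilon. \tag{9}$$

We need two arguments, according to whether $1-\beta$ is below or above the order $\varepsilon^2$.

**Lemma 2** *If $\beta>0$, then $d(Y,U)^2\le\varepsilon^2+2(1-\beta)_+$.*

*Proof.* Let $\psi_1,\psi_2,\phi_1,\phi_2$ be the square roots of the densities of $U,T,Y,V$. The map in (9) has determinant $-1$. With $v=(1-\beta)u-\beta t$, it follows that

$$1-\varepsilon^2/2\le\iint\psi_1(u)\phi_1(u+t)\,\psi_2(t)\phi_2(v)\,du\,dt .$$

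Use $\psi_2\phi_2\le(\psi_2^2+\beta\phi_2^2)/(2\sqrt\beta)$, and put $a=1-d(Y,U)^2/2$.

The integral containing $\psi_2^2$ is at most $a$, by integrating first in $u$. In the integral containing $\beta\phi_2^2$, change variables from $t$ to $v$. Since $u+t=(u-v)/\beta$, this integral is at most $\sqrt\beta\,a$. Thus

$$a\ge(1-\varepsilon^2/2)\frac{2\sqrt\beta}{1+\sqrt\beta}.$$

The last fraction is at least $\beta\wedge1$, and the lemma follows. ∎

For $1/2\le\beta<1$, write $\beta=\cos^2\theta$ with $0<\theta\le\pi/4$. Put

$$\boldsymbol x=\Big(\frac U{\cos\theta},\ \frac T{\sin\theta}\Big),\qquad \boldsymbol x'=\Big(Y,\ \frac{-V}{\cos\theta\sin\theta}\Big).$$

Then (9) says that a rotation of $\boldsymbol x$ through the angle $\theta$ is within $\varepsilon$ of $\boldsymbol x'$. Let $\delta$ be the Hellinger distance from $\boldsymbol x$ to the family of Gaussian laws $N(\boldsymbol m,\sigma^2\boldsymbol I)$.

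**Lemma 3** *There are absolute constants $\delta_0>0$ and $K_0\ge1$ such that, if $\delta\le\delta_0$ and $\varepsilon\le\delta_0$, then*

$$\theta\delta\le K_0\varepsilon,\qquad d(Y,U)\le K_0\varepsilon .$$

Appendix A contains the proof. We next remove the assumption on $\delta$.

**Lemma 4** *Assume (9). If $\beta\ge1/2$, then $d(Y,U)\lesssim\varepsilon$. If $1/3\le\beta\le2/3$, then $d(Y,\mathcal N)\lesssim\varepsilon$.*

*Proof.* Exchanging $U$ and $T$, and negating $V$, replaces $\beta$ by $1-\beta$. Lemma 2 covers $\beta\ge1$. So let $1/2\le\beta<1$.

If $\varepsilon>\delta_0\theta/(2K_0)$, then $1-\beta\le\theta^2\lesssim\varepsilon^2$. The first claim follows from Lemma 2. The second is trivial, since $\varepsilon$ is then bounded below.

Otherwise add independent $N(\boldsymbol 0,t\boldsymbol I)$ noise to $\boldsymbol x$ and to $\boldsymbol x'$. Both keep independent components. The noise is rotation invariant, so the hypothesis persists with the same $\varepsilon$.

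The resulting distance $\delta(t)$ is continuous on $[0,\infty)$, because the heat semigroup is continuous in $L^1$. It tends to zero as $t\to\infty$, because $\boldsymbol x/\sqrt t+\boldsymbol Z$ tends to $\boldsymbol Z$ in total variation for an independent standard Gaussian $\boldsymbol Z$. By Lemma 3, $\delta(t)$ never lies in $(\delta_0/2,\delta_0]$. Hence $\delta(0)\le\delta_0/2$.

Lemma 3 therefore applies at $t=0$. It gives both claims, since $d(Y,\mathcal N)\le\delta+\varepsilon$. ∎

### 3.4 Matching the outputs to the sources

**Theorem 1** *For every $n$, every $\boldsymbol S$ with a density and every non-singular $\boldsymbol C$, there is a permutation $\pi$ such that*

$$\max_i\,d(Y_i,S_{\pi(i)})\le K\varepsilon\le K\Big(\sqrt{I(\boldsymbol S)}+\sqrt{I(\boldsymbol Y)}\Big),$$

*where $K$ is an absolute constant.*

*Proof.* Since $d\le\sqrt2$, we may take $\varepsilon$ small. Fix a row $i$ and a set $J$ of columns, and put

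$$U=\sum_{j\in J}c_{ij}s_j,\qquad T=y_i-U,\qquad \beta=\sum_{j\in J}G_{ij},\qquad V=U-\beta y_i .$$

Under $p$, the forms $U$ and $T$ are independent. When $U$ is expressed in the coordinates $\boldsymbol y$, the coefficient of $y_i$ is $\beta$. Thus $V$ involves only the other outputs, and under $q$ it is independent of $y_i$. If $U$ and $T$ are non-zero forms, (2) now gives (9).

Suppose that $(i,j)$ is dominant and take $J=\{j\}$. Lemma 4 gives $d(Y_i,S_j)\lesssim\varepsilon$. If $T$ is the zero form, this follows directly from (2).

If row $i$ has no dominant entry, choose $J$ with $\beta\in[1/3,2/3]$. Both forms are then non-zero, and Lemma 4 gives $d(Y_i,\mathcal N)\lesssim\varepsilon$. Exchanging sources and outputs transposes the gains. Hence $d(S_j,\mathcal N)\lesssim\varepsilon$ whenever column $j$ has no dominant entry.

The dominant pairs form a partial matching. Extend it to a permutation $\pi$ in any way. For the added pairs, use the triangle inequality through $\mathcal N$. ∎

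## 4 The Joint Law and the Cross-Talk

By (5), Theorem 1 gives an error $O(n\varepsilon^2)$ for the joint law. We now remove the factor $n$ for non-Gaussian sources. Relabel the sources so that $\pi$ is the identity.

### 4.1 Gains of non-Gaussian sources

Define $v_j\in[0,1]$ by

$$v_j^2=\inf_{k\in\mathbb R}E\big[(\ell_j(S_j)-k)^2\wedge1\big].$$

This index measures the variation of the slope of the normal probability plot of $S_j$. It is affine invariant and needs no moments. For a density positive on an interval and zero elsewhere, it vanishes exactly when the source is Gaussian.

**Lemma 5** *Let $\varepsilon$ be small, and let $\mathcal D$ be the set of $i$ for which $(i,i)$ is dominant. Then $v_j\lesssim\varepsilon$ for $j\notin\mathcal D$, and*

$$\sum_{i\in\mathcal D}v_i^2\sum_{j\ne i}|G_{ij}|\lesssim\varepsilon^2 .$$

*Proof.* Let $j\notin\mathcal D$. By Lemma 1, $(E_p+E_q)\sum_i|G_{ij}|\xi_{ij}\lesssim\varepsilon^2$. Column $j$ splits into two groups, each with sum at least $1/3$. So there are rows $i\ne i'$ for which $\xi_{ij}$ and $\xi_{i'j}$ have mean $O(\varepsilon^2)$ under both laws.

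Under $q$, the variables $\tilde\ell_i(y_i)$ and $\tilde\ell_{i'}(y_{i'})$ are independent. The triangle inequality, followed by fixing a value of $y_{i'}$, gives $E_q[(\tilde\ell_i-k)^2\wedge1]\lesssim\varepsilon^2$ for some constant $k$. By (3) this also holds under $p$. Together with the bound on $E_p\xi_{ij}$, it gives $v_j\lesssim\varepsilon$.

For $i\in\mathcal D$ and $j\ne i$, put

$$\zeta_{ij}=\big(\ell_i(s_i)-\ell_j(s_j)+k_{ii}-k_{ij}\big)^2\wedge1\le2\xi_{ij}+2\xi_{ii}.$$

Then $\zeta=\sum|G_{ij}|\zeta_{ij}\le6\,\Xi$. Conditioning on $s_j$ shows that $E_p\zeta_{ij}\ge v_i^2$.

Write $a=E_p\zeta$. Terms with disjoint index pairs are independent under $p$, and the pairs meeting a given pair have total weight at most 5. Hence $E_p\zeta^2\le a^2+5a$. Apply $x\wedge1\ge\lambda x-\lambda^2x^2$ with $\lambda=1/(2a+10)$. This gives

$$\frac a{4(a+5)}\le E_p[\zeta\wedge1]\lesssim\varepsilon^2,$$

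so $a\lesssim\varepsilon^2$. ∎

### 4.2 Mixed densities

For a set $J$ of indices with $\det\boldsymbol C_{JJ}\neq0$, define

$$r_J(\boldsymbol s)=|\det\boldsymbol C_{JJ}|\prod_{i\in J}q_i(y_i)\prod_{i\notin J}p_i(s_i),\qquad \kappa_J=\left|\frac{\det\boldsymbol C_{JJ}\,\det\boldsymbol C_{J^cJ^c}}{\det\boldsymbol C}\right|.$$

Empty determinants equal one. The function $r_J$ is a probability density, because $\boldsymbol s\mapsto(\boldsymbol y_J,\boldsymbol s_{J^c})$ has determinant $\det\boldsymbol C_{JJ}$.

We measure a shift by how much it changes the output densities:

$$h_i(u)=H^2\big(q_i(\cdot+u),q_i\big),\qquad N(\boldsymbol u)=\Big(\sum_ih_i(u_i)\Big)^{1/2}.$$

Both $\sqrt{h_i}$ and $N$ are even and subadditive. A vector indexed by a subset is padded with zeros.

**Lemma 6** *Let $\kappa_J>0$, and let $\boldsymbol s,\boldsymbol s'$ be independent with law $p$. Then*

$$H^2(r_J,p)+E\Big[N\big(\boldsymbol C_{JJ^c}(\boldsymbol s-\boldsymbol s')_{J^c}\big)^2\wedge1\Big]\lesssim\varepsilon^2+|\log\kappa_J| .$$

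*Proof.* We may assume $|\log\kappa_J|\le1$. The identity $r_Jr_{J^c}=\kappa_J\,pq$ gives $H^2(r_J,r_{J^c})\lesssim\varepsilon^2+|\log\kappa_J|$.

The function $(pq)^{1/4}$ has norm at most one and lies between $\sqrt p$ and $\sqrt q$. Its multiple by $\kappa_J^{1/4}$ lies between $\sqrt{r_J}$ and $\sqrt{r_{J^c}}$. The triangle inequality bounds the first term.

The vector $\boldsymbol s_{J^c}$ has the same law under $p$ and $r_J$. Thus $H^2(r_J,p)$ is the average squared distance between the conditional laws of $\boldsymbol y_J$ given $\boldsymbol s_{J^c}$. Under $r_J$ this conditional law is $\prod_{i\in J}q_i$. Under $p$ it is a fixed law shifted by $\boldsymbol C_{JJ^c}\boldsymbol s_{J^c}$. Compare two independent values of $\boldsymbol s_{J^c}$ and use (5) to bound the second term. ∎

The next lemma is the source of the independence from $n$. It places no regularity condition on the densities.

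**Lemma 7** *Let $\boldsymbol C=\boldsymbol I+\boldsymbol B$, where $\boldsymbol B$ has zero diagonal. Suppose that $\eta>0$ is small, that $H(p,q)\le\eta$, and that all principal minors of $\boldsymbol C$ lie in $[e^{-\eta^2},e^{\eta^2}]$. Then there is a vector $\boldsymbol m$ with*

$$\sum_iH^2\big(p_i,q_i(\cdot+m_i)\big)+E_p\big[N(\boldsymbol{Bs}-\boldsymbol m)^2\wedge1\big]\lesssim\eta^2 .$$

Appendix B contains the proof.

### 4.3 The joint theorem

**Theorem 2** *Fix $v\in(0,1]$. Let $J=\{j:v_j\ge v\}$, and let $k=n-|J|$. With an absolute constant $K$,*

$$\inf_{\boldsymbol\Lambda,\boldsymbol P,\boldsymbol m}H^2(\boldsymbol Y,\ \boldsymbol{\Lambda PS}+\boldsymbol m)\le K\,(k+v^{-2})\,\varepsilon^2, \tag{10}$$

*where $\boldsymbol\Lambda$ is non-singular and diagonal and $\boldsymbol P$ is a permutation matrix. In the labelling given by Theorem 1, moreover,*

$$\inf_{\boldsymbol m}E\Big[\Big(\sum_{i\in J}h_i(Y_i-c_{ii}S_i-m_i)\Big)\wedge1\Big]\le K\,v^{-2}\varepsilon^2 . \tag{11}$$

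*Proof.* We may assume that $\varepsilon/v$ is small. Then $J\subset\mathcal D$ by Lemma 5. In the units of Lemma 1, the identity $c_{ij}^2+\tilde c_{ij}^2=(c_{ij}-\tilde c_{ij})^2+2G_{ij}$ and Lemma 5 give

$$\sum_{i\in J}\Big(|1-G_{ii}|+\sum_{j\ne i}(c_{ij}^2+\tilde c_{ij}^2)\Big)\lesssim\varepsilon^2/v^2 .$$

Dominance and (6) give $1/2\le|c_{ii}|\le2$ for $i\in J$. Divide these outputs by $c_{ii}$.

For every $J'\subset J$, both $\boldsymbol C_{J'J'}$ and $(\boldsymbol C^{-1})_{J'J'}$ now have the form $\boldsymbol I+\boldsymbol M$ with $|\operatorname{tr}\boldsymbol M|+\|\boldsymbol M\|_F^2\lesssim\varepsilon^2/v^2$. For $\|\boldsymbol M\|_F\le1/2$ we have

$$|\log\det(\boldsymbol I+\boldsymbol M)-\operatorname{tr}\boldsymbol M|\le\|\boldsymbol M\|_F^2 .$$

So the logarithms of all these determinants have size $O(\varepsilon^2/v^2)$. Jacobi's identity for complementary minors gives $\kappa_J=\det\boldsymbol C_{JJ}\det(\boldsymbol C^{-1})_{JJ}$. Hence $H(r_J,p)\lesssim\varepsilon/v$ by Lemma 6.

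Choose a value of $\boldsymbol s_{J^c}$ for which the conditional laws of $\boldsymbol s_J$ under $p$ and $r_J$ are within $O(\varepsilon/v)$. These laws are the pair $(p,q)$ built from the matrix $\boldsymbol C_{JJ}$, the densities $p_i$ and shifts of the densities $q_i$, for $i\in J$. Lemma 7 applies with $\eta=O(\varepsilon/v)$ and yields

$$\sum_{i\in J}d(Y_i,S_i)^2\lesssim\varepsilon^2/v^2 .$$

By Theorem 1, each other index contributes $O(\varepsilon^2)$. Now (5) and the definition of $\varepsilon$ give (10).

For (11), write

$$\boldsymbol y_J-\boldsymbol s_J=(\boldsymbol C_{JJ}-\boldsymbol I)\boldsymbol s_J+\boldsymbol C_{JJ^c}\boldsymbol s_{J^c}.$$

Up to constant vectors, Lemma 7 controls the first term and Lemma 6 controls the second. Subadditivity of $N$ proves the bound under $p$. Then (3) transfers it to the law of $\boldsymbol S$. ∎

Inequality (11) concerns the signals themselves. Suppose that an interval of length $w_i$ carries half the mass of $Y_i$. Then

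$$h_i(u)\gtrsim(u/w_i)^2\wedge1 .$$

To see this, put $r=1+\lfloor w_i/|u|\rfloor$. One of the translates of the interval by $ru,2ru,3ru$ has mass at most $1/6$. Hence $3r\sqrt{h_i(u)}\ge2^{-1/2}-6^{-1/2}$. Therefore

$$\inf_{\boldsymbol m}E\bigg[\bigg(\sum_{i\in J}\frac{(Y_i-c_{ii}S_i-m_i)^2}{w_i^2}\bigg)\wedge1\bigg]\lesssim\frac{I(\boldsymbol S)+I(\boldsymbol Y)}{v^2}.$$

This proves Yang and Amari's suggestion for weakly dependent sources. Every de-mixing matrix with $I(\boldsymbol Y)\le2I(\boldsymbol S)$ extracts all the sources in $J$, with total error $O(I(\boldsymbol S)/v^2)$.

## 5 Relation between ME and MMI

In this section the sources are independent. With distribution functions $g_i$ as sigmoids, ME minimizes the divergence of the law of $\boldsymbol Y$ from $\prod_ig_i'$ (Yang and Amari 1997, equation (4); Cardoso 1997). An observer who knows the source laws can use their scaled, shifted and permuted densities as the $g_i'$. MMI instead minimizes the divergence from the set of all product densities.

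The Hellinger versions of these two criteria are

$$\mu(\boldsymbol W)=\inf_{\boldsymbol\Lambda,\boldsymbol P,\boldsymbol m}H(\boldsymbol{WX},\boldsymbol{\Lambda PS}+\boldsymbol m),\qquad \iota(\boldsymbol W)=\inf_{f_1,\dots,f_n}H\Big(\boldsymbol{WX},\prod_if_i\Big).$$

**Corollary 1** *For all source densities, all non-singular $\boldsymbol W$, and $k,v$ as in Theorem 2,*

$$\iota(\boldsymbol W)^2\le\mu(\boldsymbol W)^2\le K\min(n,\ k+v^{-2})\,\iota(\boldsymbol W)^2 .$$

*Proof.* The first inequality is immediate. The proof of (10) did not use that the $q_i$ are the marginals of $\boldsymbol Y$. Apply it with $q_i=f_i$ and take the infimum. The choice $v=1$ gives a factor at most $n+1$. ∎

There is also a statistical consequence. Suppose that any blind method fits an ICA model, with de-mixing matrix $\boldsymbol W$, to Hellinger accuracy $\eta>0$. Then $\iota(\boldsymbol W)\le\eta$. By the corollary, there is a mixture $\boldsymbol X'=\boldsymbol W^{-1}(\boldsymbol{\Lambda PS}+\boldsymbol m)$ of the *true* sources, separated exactly by $\boldsymbol W$, with

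$$H^2(\boldsymbol X,\boldsymbol X')\lesssim\min(n,k+v^{-2})\,\eta^2 .$$

By (5), distinguishing $\boldsymbol X$ from $\boldsymbol X'$ requires a sample size of at least the reciprocal order, even with the source densities known.

## 6 Examples

**The rate is sharp.** Let $S_1,S_2$ be independent and uniform on $[0,1]$. Put $Y_1=S_1+bS_2$ and $Y_2=S_2$, with $0<b\le1/2$. The density of $Y_1$ is a trapezoid, and $I(\boldsymbol Y)=b/2$. A uniform density of height at least $3/4$ differs from it by a constant on $[b/4,b/2]$. One of smaller height differs by a constant on $[b,1]$. Thus $d(Y_1,S_j)^2\gtrsim I(\boldsymbol Y)$ for both $j$. Here both sides of (1) have order $b$, while the squared matrix error is $b^2$.

**The Kullback–Leibler version is false.** Use the same matrix with $S_1$ uniform and $S_2$ Gaussian. Then $I(\boldsymbol Y)\to0$ as $b\to0$. But both outputs have unbounded support, so the divergence of $\boldsymbol Y$ from every $\boldsymbol{\Lambda PS}+\boldsymbol m$ is infinite.

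**Recovery of signals needs non-Gaussianity.** A rotation of two standard Gaussian sources through $\pi/4$ has $\varepsilon=0$ and mixes them completely. Some index such as $v$ must therefore appear in (11), although none appears in Theorem 1.

## 7 Conclusion

Two nearly independent linear coordinate systems for the same random vector have nearly the same component laws, with a sharp rate and a universal constant. For sources with a non-Gaussianity index bounded below, the joint law and the total cross-talk are stable uniformly in the dimension. Consequently, knowing the source densities changes the Hellinger separation criterion by a bounded factor.

We have not decided whether the factor $k+v^{-2}$ in (10) can be replaced by an absolute constant. The results concern the values of the criteria. They do not assert that a learning rule avoids local minima, and the constants have not been optimized.

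## 8 Appendices

### 8.1 Appendix A: proof of Lemma 3

Let $\psi=\psi_1\otimes\psi_2$ and $\phi=\phi_1\otimes\phi_2$ be the square roots of the densities of $\boldsymbol x$ and $\boldsymbol x'$. In this appendix $c=\cos\theta$ and $s=\sin\theta$. Define the unitary operator

$$(\mathcal U\psi)(x_1,x_2)=\psi(cx_1-sx_2,\ sx_1+cx_2).$$

The hypothesis is $\|\mathcal U\psi-\phi\|\le\varepsilon$.

**Normalization.** The square root of the density $N(\boldsymbol m,\sigma^2\boldsymbol I)$ tends weakly to zero as $(\boldsymbol m,\log\sigma)\to\infty$. So the distance $\delta$ is attained. After corresponding translations and dilations of $\boldsymbol x$ and $\boldsymbol x'$, a nearest Gaussian is the standard one.

Its square root is $\Gamma=e_0\otimes e_0$. Here $e_k$ is the $k$th orthonormal Hermite polynomial times the square root of the standard Gaussian density. Write $\psi_r=a_re_0+f_r$ and $\phi_r=b_re_0+g_r$, with $f_r,g_r\perp e_0$. Since $\mathcal U\Gamma=\Gamma$, we have $a_r,b_r\ge1/2$ and $\|f_r\|,\|g_r\|\le2\delta_0$. Decompose

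$$\psi=a_1a_2\Gamma+F+R,\qquad F=a_2f_1\otimes e_0+a_1e_0\otimes f_2,\qquad R=f_1\otimes f_2,$$

and put $R'=g_1\otimes g_2$.

Let $F_k$ and $R_k$ be the components of total Hermite degree $k$. Stationarity in $\boldsymbol m$ gives $F_1=0$. Stationarity in $\sigma$ shows that $F_2$ is a multiple of $e_2\otimes e_0-e_0\otimes e_2$.

Let $\mathcal E_k$ be the span of $e_k\otimes e_0$ and $e_0\otimes e_k$, and let $\Pi$ be the orthogonal projection onto $\bigoplus_{k\ge0}\mathcal E_k$. Both $\mathcal U$ and $\Pi$ preserve total degree. Put

$$w_k=(k\theta^2)\wedge1,\qquad M^2=\sum_kw_k\|F_k\|^2 .$$

We shall prove $M\lesssim\varepsilon$.

**Linear estimates.** For $k\ge1$, the Hermite addition formula gives the matrix of $\Pi\mathcal U$ on $\mathcal E_k$:

$$\begin{pmatrix}c^k&s^k\\(-s)^k&c^k\end{pmatrix}. \tag{12}$$

For either basis vector $z$ and each integer $l$, it also gives

$$\langle z,\mathcal U^lz\rangle=\cos^k(l\theta)=Ee^{il\theta X_k},$$

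where $X_k$ is a sum of $k$ independent random signs. Hence $\|(\mathcal U-1)^rz\|^2=E|e^{i\theta X_k}-1|^{2r}$. Using $EX_k^2=k$ and $EX_k^4\le3k^2$, we obtain for all $z\in\mathcal E_k$

$$\|(\mathcal U-1)z\|=\|(\mathcal U^*-1)z\|\lesssim\sqrt{w_k}\,\|z\|,\qquad \|(\mathcal U^*-1)(\mathcal U-1)z\|\lesssim w_k\|z\|. \tag{13}$$

Our test function is

$$\chi=(1-\Pi)\mathcal UF=(1-\Pi)(\mathcal U-1)F .$$

For $k\ge3$, the matrix (12) has norm at most $c^k+s^k\le c^{k-2}$. Thus

$$\|\chi_k\|^2\ge(1-c^{2k-4})\|F_k\|^2\gtrsim w_k\|F_k\|^2 .$$

For $k=2$, the special form of $F_2$ gives $\|\chi_2\|=\sin(2\theta)\|F_2\|$. Combining these facts with (13),

$$\|\chi\|\asymp M,\qquad \|(\mathcal U^*-1)\chi_k\|\lesssim w_k\|F_k\|. \tag{14}$$

For the second estimate, apply (13) separately to $(\mathcal U-1)F_k$ and $\Pi(\mathcal U-1)F_k$.

**Nonlinear estimates.** Since $w_{k+l}\le w_k+w_l$ and $R=f_1\otimes f_2$,

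$$\sum_kw_k\|R_k\|^2\lesssim\delta_0^2M^2. \tag{15}$$

By taking adjoints in (13), $\Pi(\mathcal U-1)$ has norm $O(\sqrt{w_k})$ in degree $k$. Therefore

$$D:=\|\Pi(\phi-\psi)\|\le\varepsilon+\|\Pi(\mathcal U-1)\psi\|\lesssim\varepsilon+M .$$

We have

$$R=\frac{(a_2f_1)\otimes(a_1f_2)}{a_1a_2},\qquad R'=\frac{(b_2g_1)\otimes(b_1g_2)}{b_1b_2}.$$

Corresponding factors and denominators differ by at most $D$. Hence

$$\|R-R'\|\lesssim\delta_0D\lesssim\delta_0(\varepsilon+M). \tag{16}$$

**Conclusion.** As $\Pi\chi=0$,

$$\langle\chi,\mathcal U\psi-\phi\rangle=\|\chi\|^2+\langle(\mathcal U^*-1)\chi,R\rangle+\langle\chi,R-R'\rangle .$$

Estimates (14)–(16) and the Cauchy–Schwarz inequality give $M^2\lesssim\varepsilon M+\delta_0M^2$. For small $\delta_0$, this implies $M\lesssim\varepsilon$.

Finally, $\delta^2\le2(\|F\|^2+\|R\|^2)\lesssim\|F\|^2\le M^2/\theta^2$, which is the first claim. Also $\|\phi-\psi\|\le D+\|R-R'\|\lesssim\varepsilon$. Passing to first marginals gives the second. ∎

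### 8.2 Appendix B: proof of Lemma 7

Probabilities and expectations refer to $p$ unless marked otherwise. Let $\boldsymbol B_j$ be column $j$ of $\boldsymbol B$.

**Step 1: the total cross-talk is a small shift.** Fix $\boldsymbol x\in\mathbb R^n$, and choose $J$ uniformly among all sets of indices. Given $i\in J$, the sets $J^c$ and $J\setminus\{i\}$ are exchangeable and partition the indices other than $i$. Since $B_{ii}=0$ and $\sqrt{h_i}$ is subadditive, the event

$$A_i=\Big\{i\in J,\quad h_i\Big(\sum_{j\notin J}B_{ij}x_j\Big)\ge\tfrac14h_i\big((\boldsymbol{Bx})_i\big)\Big\}$$

has probability at least $1/4$ over the choice of $J$.

Let $\lambda\in[0,1]$ be the fraction of $N(\boldsymbol{Bx})^2$ contributed by the indices for which $A_i$ occurs. Its mean is at least $1/4$. Since $(\lambda a)\wedge1\ge\lambda(a\wedge1)$,

$$E_J\big[N(\boldsymbol B_{JJ^c}\boldsymbol x_{J^c})^2\wedge1\big]\ge\tfrac1{16}\big(N(\boldsymbol{Bx})^2\wedge1\big).$$

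Take $\boldsymbol x=\boldsymbol s-\boldsymbol s'$ and apply Lemma 6, noting that $|\log\kappa_J|\le3\eta^2$. Then fix a suitable value $\boldsymbol s^\circ$ of $\boldsymbol s'$. This proves the bound on the second term of the lemma with $\boldsymbol m=\boldsymbol{Bs}^\circ$.

Translate $\boldsymbol s$ by $\boldsymbol s^\circ$ and $\boldsymbol y$ by $\boldsymbol{Cs}^\circ$, so that $\boldsymbol m=\boldsymbol 0$. With $\boldsymbol T=\boldsymbol{Bs}=\boldsymbol y-\boldsymbol s$, we have

$$E[N(\boldsymbol T)^2\wedge1]\lesssim\eta^2. \tag{17}$$

The component $T_i$ does not depend on $s_i$. It remains to prove $\sum_iH^2(p_i,q_i)\lesssim\eta^2$.

**Step 2: removal of outliers.** Put $\alpha=1/100$. For independent $\boldsymbol s,\boldsymbol s'$, consider the event that $N((s_j-s_j')\boldsymbol B_j)>\alpha$ for some $j$. Exchanging $s_j$ and $s_j'$ at the first such index preserves this event and the measure on it. Either before or after the exchange, $N(\boldsymbol{Bs})>\alpha/2$. By (17), the event has probability $O(\eta^2)$.

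We can therefore fix $\boldsymbol s'=\boldsymbol a$ so that the sets

$$O_j=\{x:N((x-a_j)\boldsymbol B_j)>\alpha\}$$

satisfy $\Pr(s_j\in O_j\text{ for some }j)\lesssim\eta^2$. Define

$$\Omega_i=\{N(\boldsymbol T-(s_i-a_i)\boldsymbol B_i)\le2\alpha\},\qquad \gamma_i=E[1_{\Omega_i}h_i(T_i)].$$

The event $\Omega_i$ does not depend on $s_i$. It holds whenever $N(\boldsymbol T)\le\alpha$ and $s_i\notin O_i$. Conversely, $\Omega_i$ and $s_i\notin O_i$ together imply $N(\boldsymbol T)\le3\alpha$. By independence, $\gamma_i\le2E[1_{\{N(\boldsymbol T)\le3\alpha\}}h_i(T_i)]$. Hence

$$\Pr\Big(\bigcup_i\Omega_i^c\Big)+\sum_i\gamma_i\lesssim\eta^2. \tag{18}$$

**Step 3: comparison under the source densities.** Put $\rho(a,b)=\log^2(a/b)\wedge1$, with $\rho(0,0)=0$ and $\rho=1$ if exactly one argument vanishes. Then $\sqrt\rho$ is a metric, and

$$(\sqrt a-\sqrt b)^2\asymp\max(a,b)\,\rho(a,b). \tag{19}$$

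Expanding the product and using that each $r_J$ is a density, we get

$$\int\prod_i\frac{p_i(s_i)+q_i(y_i)}2\,d\boldsymbol s=2^{-n}\sum_J\frac1{\det\boldsymbol C_{JJ}}\le e^{\eta^2}.$$

Where $pq>0$, the integrand is

$$(\det\boldsymbol C)^{-1/2}\sqrt{pq}\,\prod_i\cosh\Big(\frac12\log\frac{q_i(y_i)}{p_i(s_i)}\Big).$$

Now use $\prod_i\cosh(x_i/2)\ge1+\sum_ix_i^2/8$, the bound $\int\sqrt{pq}\ge1-\eta^2/2$, and (3). The result is

$$E\Big[\Big(\sum_i\rho\big(p_i(s_i),q_i(y_i)\big)\Big)\wedge1\Big]\lesssim\eta^2. \tag{20}$$

Let $\Omega$ be the event that all $\Omega_i$ hold and the sum in (20) is less than one. Then $\Pr(\Omega^c)\lesssim\eta^2$. On $\Omega$ we have $p_i(s_i)\le3q_i(s_i+T_i)$. Integrating first in $s_i$ and using (19),

$$E\big[1_\Omega\,\rho(q_i(y_i),q_i(s_i))\big]\le3E\Big[1_{\Omega_i}\int q_i(x+T_i)\,\rho\big(q_i(x+T_i),q_i(x)\big)\,dx\Big]\lesssim\gamma_i .$$

By the triangle inequality and (18), the bound (20) therefore also holds with $q_i(s_i)$ in place of $q_i(y_i)$. Its summands are then independent, so (4) gives

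$$\sum_i\int p_i\,\rho(p_i,q_i)\lesssim\eta^2. \tag{21}$$

Let $Z_i=\{q_i>4p_i\}$. From (21) we have $\sum_ip_i(Z_i)\lesssim\eta^2$. We also get a total variation bound for each $i$:

$$\int(p_i-q_i)_+\le\int p_i\sqrt{\rho(p_i,q_i)}\lesssim\eta. \tag{22}$$

By (19) and (21), it only remains to show that $\sum_iq_i(Z_i)\lesssim\eta^2$.

**Step 4: outliers of the outputs.** Put $O_i'=\{x:N((x-a_i)\boldsymbol B_i)>3\alpha\}$.

Suppose that $h_i(u)\le\alpha^2$. By (22), shifting $p_i$ by $u$ changes it by at most $\alpha+O(\eta)$ in total variation. Since $p_i(O_i)$ is small, there is an $x$ with $x\notin O_i$ and $x+u\notin O_i$. Hence $N(u\boldsymbol B_i)\le2\alpha$.

Apply this with $u=T_i$. If $N(\boldsymbol T)\le\alpha$ and no $s_i$ lies in $O_i$, then no $y_i$ lies in $O_i'$. The exceptional event has probability $O(\eta^2)$ under $p$, and thus under $q$ by (3). The outputs are independent under $q$, so (4) gives

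$$\sum_iq_i(O_i')\lesssim\eta^2. \tag{23}$$

**Step 5: the mass of $Z_i$.** Fix $i$ and let $J$ be the set of all other indices. Write

$$r_J(\boldsymbol s)=p_i(x)\,q^x(\boldsymbol s_J),\qquad x=s_i,\qquad q^x(\boldsymbol s_J)=\det\boldsymbol C_{JJ}\prod_{j\ne i}q_j(y_j).$$

Each $q^x$ is a probability density. By (5), $H(q^x,q^{x'})\le N((x-x')\boldsymbol B_i)$. By Lemma 6, some $x'\notin O_i$ satisfies $H(q^{x'},\prod_{j\ne i}p_j)\lesssim\eta$. Consequently

$$H\Big(q^x,\prod_{j\ne i}p_j\Big)\le5\alpha\qquad\text{for every }x\notin O_i'. \tag{24}$$

The assumption on the minors also gives

$$q(\boldsymbol s)\ge\tfrac12\,q_i(x+T_i)\,q^x(\boldsymbol s_J). \tag{25}$$

Define

$$L_i=\Big\{x:\ \Pr\big(\Omega_i\text{ and }q_i(x+T_i)<q_i(x)/4\big)>1/4\Big\}.$$

The definition of $\gamma_i$ gives $q_i(L_i)\le16\gamma_i$. For $x\notin L_i\cup O_i'$, consider the following event in $\boldsymbol s_J$:

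$$q_i(x+T_i)\ge q_i(x)/4\quad\text{and}\quad s_j\notin Z_j\ \text{ for all }j\ne i .$$

It has probability at least $3/4-O(\eta^2)$ under $p$. By (24), it has probability at least $1/2$ under $q^x$. Integrating (25), we obtain

$$\Pr\nolimits_q\big(s_i\in Z_i,\ s_j\notin Z_j\text{ for all }j\ne i\big)\ge\tfrac1{16}\,q_i\big(Z_i\setminus(L_i\cup O_i')\big).$$

The events on the left are disjoint for different $i$. Their union has probability at most $\sum_ip_i(Z_i)\lesssim\eta^2$ under $p$, hence $O(\eta^2)$ under $q$. Summing over $i$ and using (18) and (23) gives $\sum_iq_i(Z_i)\lesssim\eta^2$. ∎

## References

[1] Amari, S., and Cardoso, J.-F. 1997. Blind source separation — semiparametric statistical approach. *IEEE Trans. on Signal Processing*, 45:2692–2700.

[2] Barthe, F. 1998. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361.

[3] Bell, A. J., and Sejnowski, T. J. 1995. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation*, 7:1129–1159.

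[4] Bristol, E. 1966. On a new measure of interaction for multivariable process control. *IEEE Trans. on Automatic Control*, 11:133–134.

[5] Cardoso, J.-F. 1997. Infomax and maximum likelihood for blind source separation. *IEEE Signal Processing Letters*, 4:112–114.

[6] Carlen, E. A., Lieb, E. H., and Loss, M. 2004. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14:487–520.

[7] Chen, A., and Bickel, P. J. 2006. Efficient independent component analysis. *Annals of Statistics*, 34:2825–2855.

[8] Christ, M. 2017. A sharpened Riesz–Sobolev inequality. arXiv:1706.02007.

[9] Comon, P. 1994. Independent component analysis, a new concept? *Signal Processing*, 36:287–314.

[10] de la Peña, V. H., and Giné, E. 1999. *Decoupling: From Dependence to Independence.* Springer.

[11] Dolbeault, J., Esteban, M. J., Figalli, A., Frank, R. L., and Loss, M. 2022. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. arXiv:2209.08651.

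[12] El Fartass, N., Gavalakis, L., and Kontoyiannis, I. 2026. $L^1$ stability of the entropy power inequality in $\mathbb R^d$ without moment assumptions. arXiv:2611.27790.

[13] Girardi, F., Witteveen, F., Mele, F. A., Bittel, L., Oliviero, S. F. E., Gross, D., and Walter, M. 2025. Is it Gaussian? Testing bosonic quantum states. arXiv:2510.07305.

[14] Mahvari, M. M., and Kramer, G. 2023. Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. arXiv:2212.04484.

[15] Schell, A. 2023. A robustness analysis of blind source separation. arXiv:2303.10104.

[16] Sokol, A., Maathuis, M. H., and Falkeborg, B. 2014. Quantifying identifiability in independent component analysis. arXiv:1401.7899.

[17] Yang, H. H., and Amari, S. 1997. Adaptive on-line learning algorithms for blind separation: maximum entropy and minimum mutual information. *Neural Computation*, 9:1457–1482.
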